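\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage[left=2.8cm,top=2cm,bottom=2cm,right=2.8cm]{geometry}

\newcommand{\qed}{\mbox{}\nolinebreak\hfill\rule{2mm}{2mm}\par\medbreak}
\newcommand{\Proof}{\noindent{\bf Proof. }}
\newcommand{\M}{\mathcal M}
\newcommand{\HH}{\mathcal H}
\newcommand{\A}{\mathcal A}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\capa}{cap}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\title{Unknown convictions, rankings, and the loss of mean opinion in a nonlinear model of opinion dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract}: In a logistic opinion model with $N$ equally stubborn agents, Reynolds and Torres showed that the highest mean opinion (HMO) over symmetric networks is reached by a path whose weights are computed from the convictions. We prove that this dependence on the convictions cannot be removed, even if a constant factor may be lost. If the network is fixed in advance and only its overall strength is tuned to the population, the smallest possible worst-case loss is a factor $\frac12\sqrt{\log N}+o(1)$, and the complete graph achieves it. If the ranking of the convictions is also known in advance, the smallest possible loss has order $\sqrt{\log\log N}$. For independent, identically distributed convictions and large $N$, the best expected mean opinion of a fixed network is comparable to the weak $L^2$ norm of their law, whereas the HMO is comparable to the $L^2$ norm.\\

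\noindent{\bf AMS Subject Classification: 91D30, 92D25}.

\section{Introduction}

Whoever organizes the communication in a community seldom knows the private convictions of its members. One may know who is more convinced than whom, and often not even that. It is therefore natural to ask how much of the benefit of an optimal network survives when this information is missing.

We study this question for the model of \cite{LRS,ReTu},
\begin{equation}\label{model}
x_i'=\sum_{j=1}^N a_{ij}(x_j-x_i)+\sigma_i(u_i-x_i)x_i,\qquad i=1,\ldots,N.
\end{equation}
Agent $i$ has opinion $x_i$, conviction $u_i>0$ and stubbornness $\sigma_i>0$. The network $A=(a_{ij})$ belongs to the set $\A$ of nonnegative symmetric matrices with zero diagonal. By \cite[Theorem 1.2]{ReTu}, there is exactly one positive equilibrium, and it attracts all positive solutions. {\it Throughout the paper the agents are equally stubborn}, so after rescaling $A$ we take $\sigma_i=1$.

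Operations and inequalities between vectors are understood componentwise. We write $\av v=\frac1N\sum_i v_i$ and $\|v\|=\av{v^2}^{1/2}$. With $(Lx)_i=\sum_ja_{ij}(x_i-x_j)$, the equilibrium solves
\begin{equation}\label{eq}
Lx=x(u-x),
\end{equation}
and its mean is denoted by $\M(A,u)=\av x$. Reynolds and Torres \cite[Theorems 2 and 5]{RT} proved that
$$
\M(A,u)\le \M^*(u):=\frac{\av u+\|u\|}{2}.
$$
When the convictions are distinct, they obtained equality for a path that visits the agents in order of conviction. Thus $\M^*$ is the highest mean opinion ({\bf HMO}). The edges of their path depend only on the ranking of the agents, but its weights use the value of every $u_i$. Our question is: {\bf how close to the HMO can a network come if it is designed without these values?}

We allow the designer to adjust the overall coupling strength with full knowledge of $u$, which also removes any dependence on units. Accordingly, let
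$$
\HH(A,u)=\sup_{\lambda>0}\M(\lambda A,u),
$$
and define the best guarantees of a blind designer and of one who knows the ranking by
$$
B_N=\inf_{A\in\A}\ \sup_{u>0}\frac{\M^*(u)}{\HH(A,u)},\qquad
R_N=\inf_{A\in\A}\ \sup_{u_1>\dots>u_N>0}\frac{\M^*(u)}{\HH(A,u)}.
$$
For comparison, the empty network can lose a factor arbitrarily close to $(1+\sqrt N)/2$. We prove that, for an absolute constant $c>0$ and large $N$,
$$
B_N=\tfrac12\sqrt{\log N}+o(1),\qquad
c\sqrt{\log\log N}\le R_N\le\tfrac12\sqrt{\log\log N}+O(1).
$$
The main work lies in the lower bounds, which must cover every topology and every choice of weights. The estimate $\M\le\M^*$ comes from adding the equations \eqref{eq}, an operation that eliminates $A$. We use instead supersolutions built from the Green matrix of the network.

The closest earlier work is \cite{RT}, where all parameters are known. In Ecology, \eqref{eq} is a logistic equation with dispersal. Its continuous version has been studied for the effect of diffusion on the total population \cite{Lou} and for the best placement of resources in a given habitat \cite{BHL,MNP}. Interventions with unknown innate opinions have been considered in the linear Friedkin--Johnsen model, with a different objective \cite{TNG}. The ratio $R_N$ is an instance of what social choice theory calls distortion \cite{AFSV}. Our random examples adapt the equal-revenue distributions of auction theory, which give the logarithmic gap between a single price and individual prices (see \cite{GHW}). We know of no earlier estimates of $B_N$ or $R_N$.

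Section \ref{s2} recalls the comparison principle. Section \ref{s3} constructs the networks that give the upper bounds. The lower bounds for $B_N$ and $R_N$ are proved in Sections \ref{s4} and \ref{s5}. Section \ref{s6} treats independent convictions with a general law, and Section \ref{s7} contains conclusions.

\section{Comparison of equilibria}\label{s2}

A vector $X>0$ is a {\it supersolution} if $LX\ge X(u-X)$, and a {\it subsolution} if the reverse inequality holds. The following facts are standard.

\begin{lemma}\label{comp}
Every subsolution lies below every supersolution. The equilibrium is nondecreasing in $u$ and satisfies $\min u\le x\le\max u$. Moreover,
$$
\M(A,u)\ge\av u,\qquad \M(\theta A,u)\le\theta\M(A,u)\quad\text{for }\theta\ge1.
$$
\end{lemma}

\Proof
Let $z$ be a subsolution and $X$ a supersolution. Suppose that $t=\max_j z_j/X_j>1$, with the maximum attained at $i$. The vector $tX-z\ge0$ vanishes at $i$, so
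$$
0\ge (L(tX-z))_i\ge z_i(z_i-X_i)>0,
$$
a contradiction. Monotonicity in $u$ follows, and comparison with constants gives the bounds on $x$. Next,
$$
\av{u-x}=\av{x^{-1}Lx}=-\frac1N\sum_{i<j}a_{ij}\frac{(x_i-x_j)^2}{x_ix_j}\le0.
$$
Finally, $\theta x$ is a supersolution for the network $\theta A$.
\qed

We also have $\M(tA,tu)=t\M(A,u)$ for $t>0$. Hence $\M^*/\HH$ is unchanged when $u$ is multiplied by a constant. For $\kappa>0$, the Green matrix $(L+\kappa I)^{-1}$ is symmetric, has nonnegative entries, and has row sums $1/\kappa$.

\section{Guarantees for networks of product form}\label{s3}

For $\beta\in[1,\infty)^N$, let $A^\beta$ have entries $a_{ij}=\beta_i\beta_j/\sum_k\beta_k$ for $i\ne j$. The choice $\beta=\mathbf 1$ is the complete graph with weights $1/N$.

\begin{lemma}\label{prod}
Let $x$ be the equilibrium for $\lambda A^\beta$, and put $m=\av x$ and $\xi=\av{\beta x}/\av\beta$. Then
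$$
\xi\le m+\frac{m^2}{\lambda},\qquad
\av{\lambda\beta\,(u-\lambda\beta-2\xi)_+}\le\xi\,(m-\av u).
$$
\end{lemma}

\Proof
With $d=\lambda\beta$, equation \eqref{eq} reads $d(x-\xi)=x(u-x)$, or $x(x+d-u)=d\xi$. Therefore $x\ge u-d$ and $\xi\le x+x^2/d$. The latter inequality, at an index with $x_i\le m$, is the first claim. Also,
$$
(x-\xi)(u-x)=\frac{d(x-\xi)^2}{x}\ge d(x-2\xi)_+\ge d(u-d-2\xi)_+.
$$
Since $\av{x(u-x)}=0$, the mean of the left side is $\xi(m-\av u)$.
\qed

\begin{theorem}\label{upper}
The following bounds hold for large $N$, uniformly in $u$.
\begin{itemize}
\item[(i)] (No information) For every $u>0$,
$$
\frac{\M^*(u)}{\HH(A^{\mathbf 1},u)}\le\frac12\sqrt{\log N+\log(2\log N)}.
$$
\item[(ii)] (Known ranking) Let $h=1+\log N$ and $\beta_i=\max\{1,\sqrt{N/(ih)}\}$. If $u_1\ge\dots\ge u_N>0$, then
$$
\frac{\M^*(u)}{\HH(A^\beta,u)}\le\frac12\sqrt{\log\log N}+O(1).
$$
\end{itemize}
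\end{theorem}

\Proof
In each case scale $u$ so that $\HH=1$. Then $a:=\av u\le1$ and $q:=\|u\|\ge\M^*(u)\ge1$.

(i) Here $\xi=m\in[a,1]$. Lemma \ref{prod} with $\lambda=t-2$ gives $\av{(u-t)_+}\le(1-a)/(t-2)$ for $t\ge3$. For $t\le3$ we use $\av{(u-t)_+}\le a$. Since $u\le q\sqrt N$,
$$
q^2=2\int_0^{q\sqrt N}\av{(u-t)_+}\,dt\le6a+(1-a)\Lambda,\qquad\Lambda:=\log(Nq^2).
$$
For large $N$ we have $\Lambda\ge16$. Thus $q^2\le\Lambda\le\log N+q^2/2$, so $q^2\le2\log N$ and $\Lambda\le\log N+\log(2\log N)$. By concavity of the square root,
$$
q\le\sqrt\Lambda-a\,\frac{\Lambda-6}{2\sqrt\Lambda}\le\sqrt\Lambda-a.
$$
Hence $2\M^*=a+q\le\sqrt\Lambda$.

(ii) We have $\|\beta\|^2\le2$, and the ordering gives $u_i\le q\sqrt{N/i}\le q\sqrt h\,\beta_i$. For $\lambda\ge1$, Lemma \ref{prod} yields $\xi\le1+1/\lambda\le2$ and
$$
\av{\beta(u-4-\lambda\beta)_+}\le\lambda^{-1}+\lambda^{-2}.
$$
Integrating over $1\le\lambda\le q\sqrt h$, we obtain $\frac12\|(u-4-\beta)_+\|^2\le\log(q\sqrt h)+1$. Therefore
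$$
q\le6+\sqrt{\log h+2\log q+2}.
$$
This implies $q\le\sqrt{\log h}+O(1)$, and $\M^*\le(1+q)/2$ finishes the proof.
\qed

\section{Lower bound for unknown convictions}\label{s4}

The next estimate says that, up to error terms, any network acts on agent $i$ through one number $c_i$ that does not depend on the convictions. The contribution $c_i(u_i-c_i)_+$ of that agent has order $u_i^2$ only when $c_i$ is comparable to $u_i$.

\begin{lemma}\label{green}
Let $G=(L+2I)^{-1}$, $c_i=1/G_{ii}$ and $Y_i=\sum_{j\ne i}G_{ij}(u_j+u_j^2)$. Then
\begin{equation}\label{key}
2\M(A,u)\le1+\av{c(u-c)_+}+\av u+2\av{u^{3/2}(Y+2)^{1/2}}.
\end{equation}
\end{lemma}

\Proof
The function $\varphi_i(z)=z_+(u_i-z)_+$ is $u_i$-Lipschitz, takes values in $[0,u_i^2/4]$, and is at least $z(u_i-z)$. Brouwer's theorem provides a vector $g$, with $u\le g\le u+u^2/4$, such that
$$
g_i=u_i+\varphi_i(z_i),\qquad z=Gg-\tfrac12.
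$$
The vector $X=1+z>0$ satisfies
$$
LX=g-1-2z\ge u+z(u-z)-1-2z=X(u-X).
$$
By Lemma \ref{comp}, $2\M\le2\av X=1+\av g$.

Fix an index and omit it from the notation. Put $s=g/c$ and $\gamma=u(Y+2)$. Since $|z-s|\le Y+\frac12$,
\begin{equation}\label{scalar}
g=cs\le s(u-s)_++\gamma.
\end{equation}
It suffices to show that $g\le c(u-c)_++u+2u\sqrt\gamma$. If $\gamma\ge u^2$, this follows from $g\le u+u^2$. Suppose that $\gamma<u^2$, so that $\gamma\le u\sqrt\gamma$. If $s\le\sqrt\gamma$ or $s\ge u$, then \eqref{scalar} gives $g\le2u\sqrt\gamma$. Otherwise, division by $s$ gives $c\le u-s+\sqrt\gamma\le u$, and then $g=cs\le c(u-c)+u\sqrt\gamma$.
\qed

To treat all coupling strengths together we use the Hopf--Dunford--Schwartz maximal inequality \cite[Section VIII.7]{DS}. The matrices $e^{-sL}$ form a positive semigroup of contractions in $\ell^1$ and $\ell^\infty$. The inequality states that, with an absolute constant $C$, for all $v\ge0$ and $t>0$,
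$$
\frac1N\#\{i:v_i^*>t\}\le\frac{C\av v}{t},\qquad\text{where }\ v^*=\sup_{\tau>0}\frac1\tau\int_0^\tau e^{-sL}v\,ds.
$$
The resolvent $(I+\lambda L)^{-1}=\int_0^\infty\lambda^{-1}e^{-s/\lambda}e^{-sL}ds$ is a mixture of these time averages, because the exponential density is decreasing. This observation and an integration in $t$ give
\begin{equation}\label{max}
\sup_{\lambda>0}(\lambda L+2I)^{-1}v\le v^*,\qquad \av{\sqrt{v^*}}\le2\sqrt{C\av v}.
\end{equation}

\begin{theorem}\label{blind}
We have $4B_N^2=\log N+O(\log\log N)$. In particular, $B_N=\frac12\sqrt{\log N}+o(1)$.
\end{theorem}

\Proof
The upper bound is Theorem \ref{upper}(i). For the lower bound, put
$$
\ell=\log N,\qquad t_0=\ell^4,\qquad T=\sqrt N/\ell^2.
$$
Take independent variables $P_i$ with $\PP(P_i>t)=t^{-2}$ for $t\ge1$. Set $u_i=\min(P_i,T)$ if $P_i>t_0$, and $u_i=1/t_0$ otherwise. For large $N$ we have $\PP(u_i>t)\le t^{-2}$ for all $t>0$, and
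$$
\E u_i\le3\ell^{-4},\qquad\E u_i^{3/2}\le5\ell^{-2},\qquad\E u_i^2=\ell-12\log\ell+O(1).
$$
The variance of $\|u\|^2$ is at most $T^2\E u_i^2/N=o(1)$. Hence $\|u\|^2\ge\ell-O(\log\ell)$ with probability $1-o(1)$.

Fix $A\in\A$ and apply \eqref{key} to $\lambda A$, writing $c(\lambda)$ and $Y(\lambda)$ for the corresponding vectors. All estimates below are uniform in $A$.

The variable $Y_i^*=\sup_\lambda Y_i(\lambda)$ is independent of $u_i$. By \eqref{max} with $v=u+u^2$ and Jensen's inequality,
$$
\E\av{u^{3/2}(Y^*+2)^{1/2}}=\E u_1^{3/2}\cdot\E\av{(Y^*+2)^{1/2}}=O(\ell^{-3/2}).
$$
By Markov's inequality, with probability $1-o(1)$ each of the last two terms of \eqref{key} is at most $1/\ell$ for all $\lambda$.

It remains to bound the main term. By the spectral theorem, each $c_i(\lambda)$ is nondecreasing. So the integer vector $k(\lambda)=\min(\lceil c(\lambda)\rceil,N)$ takes at most $N^2$ values as $\lambda$ varies, and these values do not depend on $u$. The function $c\mapsto c(u_i-c)_+$ is $u_i$-Lipschitz on $[0,\infty)$ and vanishes for $c\ge T$. Thus
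$$
\av{c(u-c)_+}\le\av{k(u-k)_+}+\av u.
$$
For a fixed vector $k$, the variables $k_i(u_i-k_i)_+$ are independent, lie in $[0,T^2]$, and have mean at most $k_i\int_{k_i}^\infty t^{-2}dt=1$. Chernoff's bound gives
$$
\PP\left(\av{k(u-k)_+}>1+\frac1\ell\right)\le\exp\left(-\frac{N}{3\ell^2T^2}\right)=e^{-\ell^2/3}.
$$
Since $N^2e^{-\ell^2/3}\to0$, we conclude that $\HH(A,u)\le1+O(1/\ell)$ with probability $1-o(1)$. Some realization of $u$ therefore satisfies
$$
4\left(\frac{\M^*(u)}{\HH(A,u)}\right)^2\ge\frac{\|u\|^2}{\HH(A,u)^2}\ge\ell-O(\log\ell).
$$
\qed

\section{Lower bound for a known ranking}\label{s5}

A designer who knows the ranking can link highly convinced agents so that they reinforce each other. The term $Y$ in \eqref{key} need no longer be negligible, and a different argument is required. We divide the top agents into subgroups, each with an unknown common conviction, and estimate each subgroup in a way that is uniform in the influence it receives from those above it.

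\subsection{One subgroup}

In this section $G=(L+I)^{-1}$. If $f\ge0$ and $Gf$ attains a positive maximum at $i$, then $f_i=(LGf)_i+(Gf)_i>0$. We refer to this as the maximum principle. Write $f(V)=\sum_{i\in V}f_i$, and define the usual capacity of a set of agents by
$$
\capa(V)=\max\{\mu(V):\ \mu\ge0,\ \mu=0\text{ outside }V,\ G\mu\le1\}.
$$
It is at most $N$, and it is subadditive because restrictions of an admissible $\mu$ are admissible. For $f\ge0$ and $t>0$,
\begin{align}
Gf\le t\text{ everywhere}&\ \Longrightarrow\ f(V)\le t\capa(V),\label{c1}\\
Gf\ge t\text{ on }V&\ \Longrightarrow\ t\capa(V)\le\textstyle\sum_if_i.\label{c2}
\end{align}
For \eqref{c1}, restrict $f/t$ to $V$. For \eqref{c2}, use $t\mu(V)\le\mu\cdot Gf=f\cdot G\mu$.

The next lemma shows that a subgroup cannot be used efficiently at many different levels of conviction. Estimating level sets by capacities is a classical device, see \cite{Maz}.

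\begin{lemma}\label{block}
Let $S$ be a set of $n$ agents, $b>0$ a number and $y\ge0$ a vector. For each integer $k\ge0$ there is $f\ge0$, supported in $S$, such that
\begin{equation}\label{fix}
f_i=(b+y_i+s_i)(2^kb-y_i-s_i)_+\quad\text{for }i\in S,\qquad s=Gf.
\end{equation}
For any choice of these solutions we have $s\le2^kb$, and the totals $F_k=f(S)$ satisfy
$$
F_k\le4^knb^2,\qquad\sum_{k\ge0}4^{-k}F_k\le62\,nb^2.
$$
\end{lemma}

\Proof
Put $U=2^kb$. For $f\ge0$, the right side of \eqref{fix} lies in $[0,U^2]$. This gives existence, by Brouwer's theorem, and the bound on $F_k$. On the support of $f$ we have $s<U$, so $s\le U$ everywhere by the maximum principle.

We partition $S$ in a way that does not depend on $k$. For $l=0,1,\ldots$, let $D_l$ be an inclusion-maximal subset, possibly empty, of $S\setminus(D_0\cup\dots\cup D_{l-1})$ such that $\capa(D_l)\le2^lb|D_l|$. These sets exhaust $S$ because capacities are bounded. Put $d_l=|D_l|$. Subadditivity and the maximality of $D_{l-1}$ imply
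\begin{equation}\label{c3}
\capa(V)\ge2^{l-1}b|V|\qquad\text{for }V\subset D_l,\ l\ge1.
\end{equation}

For $l\le k$, \eqref{c1} gives $f(D_l)\le U^22^{l-k}d_l$. For $l>k$ and $i\in D_l$, we use
$$
f_i\le U\left(b+y_i\mathbf 1_{\{y_i<U\}}+s_i\right).
$$
By \eqref{c2} and \eqref{c3}, the number of $i\in D_l$ with $s_i>t$ is at most $F_k/(2^{l-1}bt)$. It is also at most $d_l$, and hence at most the geometric mean of the two bounds. Thus
$$
U\sum_{i\in D_l}s_i\le U\int_0^U\sqrt{\frac{d_lF_k}{2^{l-1}bt}}\,dt=U\sqrt{8F_k2^{k-l}d_l}.
$$
Let $Q_k=\sum_{l>k}2^{(k-l)/2}d_l$. Since $\sum_{j\ge1}2^{-j/2}<5/2$, the Cauchy--Schwarz inequality bounds the sum of the last expression over $l>k$ by
$$
U\sqrt{20F_kQ_k}\le\tfrac12F_k+10U^2Q_k.
$$
Collecting the estimates,
$$
\frac{F_k}{2U^2}\le\sum_{l\le k}2^{l-k}d_l+2^{-k}n+\sum_{i\in S}\frac{y_i}{2^kb}\mathbf 1_{\{y_i<2^kb\}}+10Q_k.
$$
Summed over $k\ge0$, the four terms on the right are at most $2n$, $2n$, $2n$ and $25n$.
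\qed

\subsection{The relevant coupling strengths}

The weights of $A$ may have many different orders of magnitude, so the family $\lambda A$ can contain many essentially different networks. We show that few of them matter.

\begin{lemma}\label{scales}
Suppose that $\av u\le1$ and $u\le U$, with $U\ge2$. Let $d=\lceil5\log_2U\rceil$. For every $A\in\A$, at most $2d\|u\|^2$ integers $\nu$ satisfy $\M(2^\nu A,u)>5$.
\end{lemma}

\Proof
Let $x$ be the equilibrium for $2^\nu A$. Put $L_\nu=2^\nu L$, $t=2^d\ge U^5$, and
$$
\mathcal E(z)=\av{zL_\nu z}=\frac{2^\nu}N\sum_{i<j}a_{ij}(z_i-z_j)^2.
$$
Define
$$
v=e^{-tL_\nu}u,\qquad w=e^{-L_\nu/t}u,\qquad\psi=\frac1{1+v}.
$$
Then $v\ge0$, $\av v\le1$, and $\mathcal E(x)=\av{x^2(u-x)}\le U^3$. The formula for $\mathcal E$ and the spectral theorem give
$$
\mathcal E(\psi)\le\mathcal E(v)\le\|u\|^2/t\le U^{-3},\qquad
\mathcal E(\psi x)^{1/2}\le\mathcal E(x)^{1/2}+U\mathcal E(\psi)^{1/2}\le2U^{3/2}.
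$$
By the Cauchy--Schwarz inequality and $(1-e^{-s})^2\le s$,
\begin{align*}
\av{\psi x(x-u)}&=-\av{\psi L_\nu x}\le\sqrt{\mathcal E(\psi)\mathcal E(x)}\le1,\\
\av{\psi x(u-w)}&=\av{u\,(I-e^{-L_\nu/t})(\psi x)}\le\|u\|\sqrt{\mathcal E(\psi x)/t}\le2.
\end{align*}
Set $Q=\av{\psi x^2}^{1/2}$. Since $\psi\le1$ and $\av{\psi v^2}\le1$,
$$
Q^2\le3+\av{\psi xw}\le3+Q\,(1+\|w-v\|).
$$
If $\|w-v\|\le1$, then $Q\le3$ and $\av x\le Q\av{1+v}^{1/2}<5$. So every integer counted in the statement satisfies
$$
1<\|w-v\|^2\le\av{u(w-v)}=\theta(\nu-d)-\theta(\nu+d),\qquad\theta(\nu):=\av{u\,e^{-2^\nu L}u}.
$$
Here we used that $e^{-L_\nu/t}-e^{-tL_\nu}$ has spectrum in $[0,1]$. The function $\theta$ is nonincreasing with values in $[0,\|u\|^2]$, so these differences sum over $\nu\in\mathbb Z$ to at most $2d\|u\|^2$.
\qed

\subsection{A community with many subgroups}

\begin{theorem}\label{rank}
There is an absolute constant $c>0$ such that, for large $N$,
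$$
c\sqrt{\log\log N}\le R_N\le\tfrac12\sqrt{\log\log N}+O(1).
$$
\end{theorem}

\Proof
The upper bound is Theorem \ref{upper}(ii). We prove the lower bound in three steps.

{\it The convictions.} Put
$$
\ell=\log N,\quad K=\lfloor\tfrac14\log_2\ell\rfloor,\quad W=2^K,\quad\rho=4W,\quad J=\left\lfloor\frac{\ell}{4\log\rho}\right\rfloor.
$$
Then $J/W^2$ has order $\sqrt\ell/\log\ell$. Starting from agent $1$, take consecutive subgroups $S_1,\ldots,S_J$ of sizes $n_j=\rho^{2j}\le\sqrt N$. Let $b_j=\rho^{-j}\sqrt{N/J}$, so that $n_jb_j^2=N/J$ and $b_j\ge N^{1/4}/\sqrt J$. Choose independent $k_1,\ldots,k_J\in\{0,\ldots,K\}$ with
$$
\PP(k_j=k)=4^{-k}/Z,\qquad Z=\sum_{k=0}^K4^{-k}\in[1,4/3].
$$
Set $u_i=2^{k_j}b_j$ on $S_j$, and $u_i=1/2$ outside the subgroups. For large $N$, every such vector is nonincreasing.

We have $\|u\|^2\ge J^{-1}\sum_j4^{k_j}$. This average has mean $(K+1)/Z$ and variance at most $W^2(K+1)/J=o(1)$. Hence
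\begin{equation}\label{norm}
\|u\|^2\ge K/2\quad\text{with probability }1-o(1).
\end{equation}

{\it A fixed network.} Let $A\in\A$. Define $f^{(1)},\ldots,f^{(J)}$ successively by Lemma \ref{block}, using at step $j$ the data
$$
S=S_j,\qquad b=b_j,\qquad k=k_j,\qquad y=G\left(f^{(1)}+\dots+f^{(j-1)}\right).
$$
We fix one solution for each set of data, so that $f^{(j)}$ depends only on $k_1,\ldots,k_j$. Let $f=\sum_jf^{(j)}$ and $p=Gf$. We claim that $X=1+p$ is a supersolution. Note that $LX=f-p$.

On $S_j$, write $p=y+s+r$, where $s=Gf^{(j)}$ and $r$ is the contribution of the later subgroups. By Lemma \ref{block},
$$
0\le r\le W\sum_{j'>j}b_{j'}\le b_j/3.
$$
Thus $1+r\le b_j$ for large $N$, and on $S_j$
$$
X(u-X)\le(1+p)(u-p)_+-p\le(b_j+y+s)(u-y-s)_+-p=f-p.
$$
Outside the subgroups, $f=0$ and $X(u-X)\le-p$. This proves the claim. By Lemma \ref{comp},
$$
\M(A,u)\le1+\av f=1+\frac1J\sum_{j=1}^J\zeta_j,\qquad\zeta_j=\frac{f^{(j)}(S_j)}{n_jb_j^2}.
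$$

The vector $y$ used at step $j$ does not depend on $k_j$. Lemma \ref{block} therefore gives $0\le\zeta_j\le W^2$ and $\E[\zeta_j\mid k_1,\ldots,k_{j-1}]\le62$. Using $e^t\le1+2t$ on $[0,1]$ and conditioning successively, we get $\E\exp(\sum_j\zeta_j/W^2)\le e^{124J/W^2}$. By Markov's inequality,
\begin{equation}\label{tail}
\PP\left(\M(A,u)>126\right)\le e^{-J/W^2}\qquad\text{for every }A\in\A.
\end{equation}

{\it All coupling strengths.} Let $\hat u$ be the deterministic vector obtained by taking every $k_j=K$. For large $N$,
$$
u\le\hat u\le\sqrt N,\qquad\av{\hat u}\le\tfrac12+W/b_J\le1,\qquad\|\hat u\|^2\le W^2+1.
$$
By Lemmas \ref{comp} and \ref{scales}, $\M(2^\nu A,u)\le\M(2^\nu A,\hat u)\le5$ for all $\nu$ outside a deterministic set of $O(\ell^{3/2})$ integers. Apply \eqref{tail} to $2^\nu A$ for each $\nu$ in that set. The total failure probability is $O(\ell^{3/2})e^{-J/W^2}=o(1)$, uniformly in $A$. The last inequality of Lemma \ref{comp} passes from powers of two to all $\lambda$, so $\HH(A,u)\le252$ with probability $1-o(1)$.

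Together with \eqref{norm} and $\M^*\ge\|u\|/2$, this gives a nonincreasing $u$ with $\M^*/\HH\ge\sqrt{K/8}/252$. An arbitrarily small decrease of the convictions makes the order strict. It does not increase $\HH$, and $\M^*$ is continuous. Since $K$ has order $\log\log N$, the theorem follows.
\qed

\begin{remark}
The random convictions in Theorems \ref{blind} and \ref{rank} do not depend on $A$, and they defeat each $A$ with probability $1-o(1)$. Choosing $A$ at random therefore does not help. In Theorem \ref{rank}, the same union bound covers any list of $\exp((\log N)^{1/3})$ networks prepared in advance, even if the best one is selected after seeing $u$.
\end{remark}

\section{A group with independent random convictions}\label{s6}

We now replace the worst case by a given distribution of convictions. Here the network, including its strength, may depend on the distribution but not on the sample. Let $\pi$ be the probability law with $\pi(t,\infty)=t^{-2}$ for $t\ge1$, and let $e_i$ be the coordinate vectors.

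\begin{lemma}\label{jump}
If $u\ge4$, then for every $A\in\A$,
$$
\sum_{i=1}^N\int\left[\M(A,u+se_i)-\M(A,u)\right]d\pi(s)\le\tfrac54\,\M(A,u).
$$
\end{lemma}

\Proof
Let $x\ge4$ be the equilibrium, and put $P=L+\operatorname{diag}(2x-u)$. This symmetric matrix has nonpositive off-diagonal entries and satisfies $Px=x^2>0$. It is therefore a nonsingular M-matrix, so $P$ and its principal submatrices have nonnegative inverses \cite[Chapter 6]{BP}. Write $\Gamma=P^{-1}$ and $h=\Gamma\mathbf 1\ge0$. By symmetry,
\begin{equation}\label{adj}
\av{hx^2}=\av x.
\end{equation}

Fix $i$ and $s$. Let $x+\delta$, with $\delta\ge0$, be the equilibrium for $u+se_i$. Subtracting the equations gives $P\delta=s(x_i+\delta_i)e_i-\delta^2$. With $c=1/\Gamma_{ii}$, it follows that
$$
c\delta_i\le s(x_i+\delta_i)-\delta_i^2.
$$
If $\delta_i\le x_i$, then $c\delta_i\le2sx_i$. Otherwise $\delta_i\le2s-c$. In both cases,
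$$
c\delta_i\le2sx_i+c(2s-c)_+.
$$
The vector $\eta=c\delta_i\Gamma e_i-\delta$ vanishes at $i$ and satisfies $(P\eta)_j\ge0$ for $j\ne i$. Hence $\eta\ge0$, and $\sum_j\delta_j\le h_ic\delta_i$. Since $\int s\,d\pi=2$ and $\int c(2s-c)_+d\pi\le4$,
$$
\int\sum_j\delta_j\,d\pi(s)\le h_i(4x_i+4)\le\tfrac54h_ix_i^2.
$$
Sum over $i$, divide by $N$, and use \eqref{adj}.
\qed

\begin{theorem}\label{weak}
Let $u_1,\ldots,u_N$ be independent copies of a positive random variable $V$ whose weak $L^2$ norm $\omega=\sup_{t>0}t\,\PP(V>t)^{1/2}$ is finite.
\begin{itemize}
\item[(i)] For every $N$ and every $A\in\A$, we have $\E\M(A,u)\le14\,\omega$.
\item[(ii)] There is $\lambda>0$, depending only on the law of $V$, such that $\liminf_{N\to\infty}\E\M(\lambda A^{\mathbf 1},u)\ge\omega/5$.
\end{itemize}
\end{theorem}

\Proof
(i) By scaling, assume that $\omega=1$. Start with all convictions equal to $4$. At each step, choose an agent uniformly at random and increase its conviction by an independent amount with law $\pi$. By Lemma \ref{jump}, the expected mean opinion after $n$ steps is at most $4(1+\frac5{4N})^n$. Stop after an independent Poisson number of steps with mean $N$. The resulting vector $\tilde u$ has independent coordinates, and
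$$
\E\M(A,\tilde u)\le4e^{5/4}<14.
$$
For $t\ge4$, one increase larger than $t-3$ makes $\tilde u_i>t$. Therefore
$$
\PP(\tilde u_i>t)\ge1-e^{-(t-3)^{-2}}\ge\frac1{1+(t-3)^2}\ge t^{-2}\ge\PP(V>t).
$$
For $t<4$ the left side equals $1$. So the two vectors can be coupled with $u\le\tilde u$, and Lemma \ref{comp} gives (i).

(ii) Choose $t$ with $t\,\PP(V>t)^{1/2}\ge0.97\,\omega$, and take $\lambda=t/2$. Let $p$ be the proportion of agents with $u_i>t$, and let $m=\M(\lambda A^{\mathbf 1},u)$. Lemma \ref{prod} gives $m^2\ge\frac{tp}2(\frac t2-2m)$. Since $p\le\sqrt p$, we get $m^2+t\sqrt p\,m\ge t^2p/4$, that is,
$$
m\ge\frac{\sqrt2-1}2\,t\sqrt p.
$$
The law of large numbers and $0.97(\sqrt2-1)/2>1/5$ complete the proof.
\qed

\noindent{\bf Example. }
Let $V$ have law $\pi$. Then $\omega=1$ and $\E V^2=\infty$. The {\bf HMO} tends to infinity almost surely as $N\to\infty$, while every network chosen before sampling has expected mean opinion at most $14$.

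\section{Conclusions and remarks}\label{s7}

For equally stubborn agents on symmetric networks, we have measured how much the optimal construction of \cite{RT} depends on knowing the convictions.

\begin{itemize}
\item With no information beyond a tunable coupling strength, the unavoidable worst-case loss is $\frac12\sqrt{\log N}+o(1)$. No network improves on the guarantee of the complete graph by more than $o(1)$.

\item Knowing the ranking lowers the loss to order $\sqrt{\log\log N}$. It does not make the loss bounded, although the ranking determines all the edges of the optimal path.

\item For independent convictions with a common law of finite weak $L^2$ norm, that norm determines the best expected mean opinion of a fixed large network up to an absolute factor. The complete graph is optimal up to such a factor for each of these laws.
\end{itemize}

The examples behind the lower bounds have $\max u/\min u\to\infty$. This is necessary, since by Lemma \ref{comp} the loss never exceeds that ratio. Two questions remain open. The first is the sharp constant in Theorem \ref{rank}, where we did not optimize the lower bound. The second is the size of the loss when stubbornness is also unknown and varies between agents. Our lower bounds apply to that larger class, but Theorem \ref{upper} does not.

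\end{document}
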